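# A Short Proof of the Convergence Rate of Conic Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Duchi, Hinder, Naber, and Ye, which bounds the optimality gap of conic descent after $k$ iterations by $2L\|x^\star\|^2/(k+2)$. Along each search ray, the derivative of the reciprocal gap lies above a triangle, and this triangle has the same area at every iteration. Adding the areas proves the theorem, with $k+4$ in place of $k+2$. The proof needs no step size schedule, no descent lemma, and no lemma on recursive sequences.

## 1 Introduction

Consider the problem

$$
\begin{aligned}
\text{minimize} \quad & f(x) \\
\text{subject to} \quad & x \in K,
\end{aligned}
\tag{1}
$$

with $K \subset \mathbf{R}^n$ a closed convex cone and $f$ convex and differentiable. As in [1], we assume that no nonzero vector in $K$ is a direction of recession of $f$. Then $f$ attains its minimum on $K$ and on every closed half-line in $K$.

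Duchi, Hinder, Naber, and Ye [1] introduced conic descent (CD) for this problem. The method alternates between rescaling the current point and searching along the steepest direction in $K$. Their Theorem 1 says that if $\nabla f$ is $L$-Lipschitz with respect to an arbitrary norm and $x^\star$ is a solution, then the iterates are feasible and

$$
f(x_k) - f(x^\star) \le \frac{2L\|x^\star\|^2}{k+2}. \tag{2}
$$

Our aim is to prove (2) in fewer steps.

**Prior work based on conditional gradient** The proof in [1] adapts the usual analysis of the conditional gradient method. It evaluates the quadratic upper bound on $f$ (the descent lemma) at trial steps $2\|x^\star\|/(k+2)$, obtains a recurrence whose coefficients depend on $k$, and checks (2) against that recurrence by induction. Li and Giannakis [3] analyze a momentum version of CD using the weights $2/(k+2)$ and an auxiliary sequence of affine lower bounds.

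**Prior work based on sufficient decrease** The closest argument to ours is that of Gao and Petrova [2] for the rescaled pure greedy algorithm, an earlier counterpart of CD without a cone constraint. They bound the gap by the product of the steepest slope and the norm of the solution. This is our inequality (4), which also underlies [1]. Combining it with a bound on the decrease in $f$ gives a nonlinear recurrence, which they solve with a lemma of Nguyen and Petrova [5, Lemma 4.2].

For Lipschitz gradients, the recurrence for the gap has the form $e_{k+1} \le e_k - ce_k^2$. The classical way to solve it is to pass to $1/e_k$, as in Nesterov's analysis of gradient descent [4, Section 2.1.5], where the denominator $k+4$ also appears. This route carries over to CD and is the shortest earlier one that we know. Differentiating a power of the gap is likewise a familiar device for gradient flows.

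We claim neither inequality (4) nor the use of the reciprocal gap as new. What we change is the order of operations. The route above integrates the Lipschitz condition to get a quadratic bound, optimizes that bound, eliminates the slope to get a recurrence, and then solves the recurrence. We take the reciprocal *before* integrating. The slope then cancels in the integration, and the three later steps disappear.

**Contributions**

- We prove (2) from the definitions of convexity and Lipschitz continuity, with one integral accounting for an entire iteration. The proof covers arbitrary norms and the optional greedy step of [1], and it gives a slightly smaller bound.
- We show that the same integral handles Hölder continuous gradients after a change of exponent, again without a lemma on sequences.

**Notation** We fix a norm $\|\cdot\|$ and write $\|\cdot\|_*$ for its dual. The point $x^\star$ is any solution of (1), and we set $p^\star = f(x^\star)$ and $R = \|x^\star\|$.

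## 2 Algorithm

Algorithm 1 restates the method of [1] with tolerance $\epsilon > 0$. We give names to the rescaled point $y_k$ and the steepest slope $g_k$.

---
**Algorithm 1** Conic descent [1]

---
Set $x_0 = 0$. For $k = 0, 1, 2, \ldots$:

1. Choose $y_k$ to minimize $f$ over $\{\eta x_k \mid \eta \ge 0\}$.
2. Choose $v_k$ to maximize $-\nabla f(y_k)^T v$ over $\{v \in K \mid \|v\| \le 1\}$, and call the maximum $g_k$.
3. If $g_k < \epsilon$, stop and return $y_k$.
4. Choose $x_{k+1}$ to minimize $f$ over $\{y_k + \theta v_k \mid \theta \ge 0\}$.
5. (Optional greedy step) Replace $x_{k+1}$ by any point of $K$ whose objective value is no larger.

---

Steps 1 and 4 form conic combinations of points of $K$, so every iterate is feasible. No step increases the objective, so $f(x_{k+1}) \le f(y_k) \le f(x_k)$. We also have the complementary slackness condition

$$
\nabla f(z)^T z = 0 \qquad \text{for } z = y_k \text{ and for } z = x^\star, \tag{3}
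$$

since in both cases $t \mapsto f(tz)$ attains its minimum over $t \ge 0$ at the interior point $t = 1$.

## 3 Theory

### 3.1 Lipschitz continuous gradient

Theorem 1 contains (2) and is proved in Appendix A. The idea is as follows. If the steepest slope is $g$, then the gap is at most $Rg$, and the slope takes a distance of at least $g/L$ to fall to zero. The derivative of the reciprocal gap along the search ray lies above a triangle with base $g/L$ and height $g/(Rg)^2$. Its area is $1/(2LR^2)$, whatever the value of $g$.

**Theorem 1.** *Let $L > 0$, and suppose that $\|\nabla f(x) - \nabla f(z)\|_* \le L\|x - z\|$ for all $x, z \in K$. Then every iterate $x_k$ of Algorithm 1 lies in $K$ and satisfies*

$$
f(x_k) - p^\star \le \frac{2L\|x^\star\|^2}{k+4}.
$$

The proof uses the line search only through the inequality $f(x_{k+1}) \le f(y_k + (g_k/L)v_k)$. It therefore also covers the explicit step $\theta = g_k/L$ and any rule that does at least as well.

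### 3.2 Hölder continuous gradient

Under weaker smoothness, we integrate the derivative of a different negative power of the gap, chosen so that the slope cancels again. The resulting order $O(k^{-\nu})$ is the one obtained in [2] without a cone constraint. The proof is in Appendix B, and $\nu = 1$ gives back Theorem 1.

**Theorem 2.** *Let $L > 0$ and $0 < \nu \le 1$, and suppose that $\|\nabla f(x) - \nabla f(z)\|_* \le L\|x - z\|^\nu$ for all $x, z \in K$. Then every iterate $x_k$ of Algorithm 1 lies in $K$ and satisfies*

$$
f(x_k) - p^\star \le L\|x^\star\|^{1+\nu}\left(\frac{k}{1+\nu} + (1+\nu)^{1/\nu}\right)^{-\nu}.
$$

## References

[1] J. Duchi, O. Hinder, A. Naber, and Y. Ye. Conic descent and its application to memory-efficient optimization over positive semidefinite matrices. In *Advances in Neural Information Processing Systems 33*, 2020.

[2] Z. Gao and G. Petrova. Rescaled pure greedy algorithm for convex optimization. arXiv:1505.03606, 2015.

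[3] B. Li and G. B. Giannakis. Conic descent redux for memory-efficient optimization. arXiv:2308.07343, 2023.

[4] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[5] H. Nguyen and G. Petrova. Greedy strategies for convex optimization. arXiv:1401.1754, 2014.

## A Proof of Theorem 1

Subtract a constant from $f$ so that $p^\star = 0$. We may assume that $f(x_k) > 0$, so all earlier objective values are positive too.

Fix $j < k$ and write $y, v, g$ for $y_j, v_j, g_j$. Convexity, (3), and the definition of $g$ give, in that order,

$$
f(y) \le \nabla f(y)^T (y - x^\star) = -\nabla f(y)^T x^\star \le Rg. \tag{4}
$$

In particular, $R$ and $g$ are positive.

Let $\phi(\theta) = f(y + \theta v)$. Since $-\phi'(0) = g$ and $\|v\| \le 1$, the Lipschitz condition gives $-\phi'(\theta) \ge g - L\theta$ for $\theta \ge 0$. Thus $\phi$ decreases on $[0, g/L]$, and there $0 < f(x_{j+1}) \le \phi \le f(y) \le f(x_j)$. Integrating $(1/\phi)'$ and using (4),

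$$
\frac{1}{f(x_{j+1})} - \frac{1}{f(x_j)}
\;\ge\; \int_0^{g/L} \frac{-\phi'(\theta)}{\phi(\theta)^2}\, d\theta
\;\ge\; \int_0^{g/L} \frac{g - L\theta}{(Rg)^2}\, d\theta
\;=\; \frac{1}{2LR^2}. \tag{5}
$$

At $x_0 = 0$, (3) and the Lipschitz condition give

$$
f(x_0) = \int_0^1 \big(\nabla f(x^\star) - \nabla f(tx^\star)\big)^T x^\star\, dt \le \frac{LR^2}{2}. \tag{6}
$$

Summing (5) over $j < k$ and using (6) yields $1/f(x_k) \ge (k+4)/(2LR^2)$. $\square$

## B Proof of Theorem 2

Keep the normalization and notation of Appendix A, and let $M = LR^{1+\nu}$. Inequality (4) still holds because it does not use the Lipschitz condition. Now $-\phi'(\theta) \ge g - L\theta^\nu$, so $\phi$ decreases on $[0, T]$ with $T = (g/L)^{1/\nu}$. Integrating $(\phi^{-1/\nu})'$ and using (4),

$$
f(x_{j+1})^{-1/\nu} - f(x_j)^{-1/\nu}
\;\ge\; \int_0^T \frac{g - L\theta^\nu}{\nu (Rg)^{1+1/\nu}}\, d\theta
\;=\; \frac{gT}{(1+\nu)(Rg)^{1+1/\nu}}
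\;=\; \frac{M^{-1/\nu}}{1+\nu}.
$$

The integrand in (6) is at most $M(1-t)^\nu$, so $f(x_0) \le M/(1+\nu)$. Summing over $j < k$ gives

$$
f(x_k)^{-1/\nu} \ge M^{-1/\nu}\left(\frac{k}{1+\nu} + (1+\nu)^{1/\nu}\right).
$$

Raising both sides to the power $-\nu$ proves the theorem. $\square$
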